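\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Corollary}[Proposition]{Corollary}
\newtheorem{Remark}[Proposition]{Remark}
\newtheorem{Example}{Example}[section]
\newtheorem{Definition}{Definition}[section]

\begin{document}
\title{\sc A Brunn--Minkowski inequality for Wasserstein barycenters of convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\K^d$ be the set of convex bodies in $\R^d$, the distance between two bodies being the $L_2$-Wasserstein distance between their uniform laws. We consider barycenters in this metric space, which are known explicitly for ellipsoids. We prove that any $C_1,\dots,C_k\in\K^d$ with weights $\lambda_1,\dots,\lambda_k$ have a barycenter, and that every barycenter $C$ satisfies the Brunn--Minkowski inequality $|C|^{1/d}\ge\sum_j\lambda_j|C_j|^{1/d}$, with equality only for homothetic bodies. The proof uses a convexity-preserving enlargement built from the torsion function. Uniqueness and smoothness, on the other hand, do not extend beyond ellipsoids. For small $s$, every barycenter of the unit disc and the oval $r\le 1+s\cos3\theta$ is a polygon, and its number of vertices has exact order $s^{-2}$. A similar statement holds, on part of the boundary, for all smooth perturbations of the disc whose differences contain a harmonic of order at least three. As a consequence, finitely many rotations of one analytic oval can have arbitrarily many barycenters.
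\end{abstract}

\noindent
{\it A.M.S. classification:} {\sc Primary:} 52A40, 49Q22. {\sc Secondary:} 60B05, 49Q10.

\section{Introduction.}

Suppose that we are given convex bodies $C_1,\dots,C_k$ in $\R^d$ (compact convex sets with nonempty interior) and positive weights $\lambda_1,\dots,\lambda_k$ adding up to one, and that we want a single convex body that summarizes them. The classical candidate is the Minkowski average $C=\sum_j\lambda_jC_j$. The basic fact about it is the Brunn--Minkowski inequality
\begin{equation}\label{BM}
|C|^{1/d}\ \ge\ \sum_{j=1}^k\lambda_j|C_j|^{1/d}.
\end{equation}
Optimal transportation suggests a second candidate. Writing $U_C$ for the uniform law on $C$ and $\W$ for the $L_2$-Wasserstein distance, we can set $w(C,D)=\W(U_C,U_D)$ and look for a convex body $C$ that minimizes $\sum_j\lambda_jw^2(C,C_j)$.

This barycenter was proposed by \'Alvarez-Esteban, del Barrio, Cuesta-Albertos and Matr\'an at the end of Section 4 of \cite{ABCM}, subject to its existence. They show that the barycenter of ellipsoids is an ellipsoid. They also prove (Theorem 4.2 there) that its covariance matrix satisfies $\det(\Sigma)^{1/2d}\ge\sum_j\lambda_j\det(\Sigma_j)^{1/2d}$, which in terms of volumes is exactly (\ref{BM}). We ask whether this inequality is a peculiarity of ellipsoids or holds for the barycenter of arbitrary convex bodies, and how much more of the ellipsoidal picture survives.

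Ellipsoids are special because their barycenter among \emph{all} probabilities, in the sense of Agueh and Carlier \cite{AC}, happens to be uniform on a convex body. For that unconstrained barycenter, inequalities of Brunn--Minkowski type are well understood (see \cite{McCann}, \cite{AC}, \cite{KP} or \cite{HLZ}). But in general it is not a uniform law (see \cite{LPS}) and its support need not be convex (see \cite{SW}), so these inequalities concern a different object. Less is known about the constrained problem. The existence of a best approximation to one probability by a uniform law on a convex body was established in \cite{CMR}. Approximation by polytopes with a given number of vertices is studied in \cite{COWX}, and shape-constrained Wasserstein projections on the line in \cite{MW}. We know of no earlier sharp bound on the volume of the minimizer, nor of a description of its boundary for convex bodies as data, outside the cases in which the constraint is inactive.

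We show (Theorem \ref{main}) that barycenters always exist and always satisfy (\ref{BM}), with equality only for homothetic bodies. The main difficulty is that an arbitrary convex body admits few convex deformations, and the obvious ones do not suffice (see Remark \ref{cubes}). We use the union of the balls with center $x\in C$ and radius $2\sqrt{t\,u(x)}$, where $u$ is the torsion function of $C$. This union is convex because $\sqrt u$ is concave, a theorem of Makar-Limanov \cite{ML} and Kennington \cite{Ken}. To first order in $t$ it moves $C$ along the field $-\nabla u$, which has constant divergence. Such fields appear as tangent vectors to the set of uniform laws in \cite{SS}, and testing a minimizer along an auxiliary flow is in the spirit of \cite{MMS}.

This care about convexity is needed even for analytic data close to a ball. We prove (Theorem \ref{polygon}) that barycenters of smooth perturbations of size $s$ of the unit disc typically contain a polygonal arc with a number of vertices of exact order $s^{-2}$. In many cases they are polygons, and from this we deduce that they are not unique. The idea of excluding curved arcs through localized two-sided perturbations comes from Lachand-Robert and Peletier \cite{LP} and was developed by Lamboley, Novruzi and Pierre (see \cite{LN}, \cite{LNP} and \cite{LNP2}). Sides are counted in \cite{BH} for a combination of area and perimeter. The criterion in \cite{LNP} requires a twice differentiable functional whose second derivative is, up to lower order terms, negative in the $H^1$ seminorm. The negative term that we find is only of $L^2$ type, it has size $s^2$, and its sign depends on the unknown minimizer. Most of the work consists in locating that minimizer precisely enough to determine the sign.

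Section 2 collects the known results that we use. Section 3 deals with existence and inequality (\ref{BM}), Section 4 with planar bodies close to a disc, and Section 5 with examples. As for notation, $d\ge2$, $\K^d$ is the set of convex bodies in $\R^d$, $d_H$ is the Hausdorff distance and $B$ is the closed unit ball. We write $|C|$ for the volume, $\Hd$ for the surface measure, $\|x\|$ for the Euclidean norm and $\|\cdot\|_{TV}$ for the total variation. The image of $\mu$ under $T$ is $T_\#\mu$, and $\varphi^*$ is the conjugate of the convex function $\varphi$.

\section{Optimal transportation and convex barycenters.}

It costs nothing to allow more general data. Throughout, $\nu_1,\dots,\nu_k$ are compactly supported probabilities on $\R^d$ with bounded densities $f_1,\dots,f_k$, and
$$
V(C):=\sum_{j=1}^k\lambda_j\W^2(U_C,\nu_j),\qquad C\in\K^d.
$$

\begin{Definition}
A convex barycenter of $\nu_1,\dots,\nu_k$ is a minimizer of $V$ over $\K^d$. When $\nu_j=U_{C_j}$ with $C_j\in\K^d$, we call it a barycenter of $C_1,\dots,C_k$.
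\end{Definition}

We rely on the following results of Brenier and McCann (see \cite{McCann} and Chapters 2, 4 and 5 of \cite{Villani}).

\begin{Theorem}\label{brenier}
Let $\mu$ and $\nu$ be compactly supported probabilities with densities $g$ and $f$, and let $\nu$ be supported in $RB$.

\noindent
a) There is a convex $R$-Lipschitz function $\varphi$ on $\R^d$ with $\nabla\varphi_\#\mu=\nu$. For every convex $\varphi$ with $\nabla\varphi_\#\mu=\nu$, the map $\nabla\varphi$ is the optimal transport map, and $g=f(\nabla\varphi)\det D^2\varphi$ $\mu$-a.e. Here $D^2\varphi$ is the density of the absolutely continuous part of the distributional Hessian.

\noindent
b) If $f,g\le M$, then $((1-t)Id+t\nabla\varphi)_\#\mu$ has a density bounded by $M$ for $0\le t\le1$.
\end{Theorem}

Differentiating along the curve in b) and using the Cauchy--Schwarz inequality we get, as in \cite{Loeper}, that for Lipschitz $F$ with compact support
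\begin{equation}\label{loeper}
\Big|\int F\,d(\mu-\nu)\Big|\le M^{1/2}\,\|\nabla F\|_{L^2(\R^d)}\,\W(\mu,\nu).
\end{equation}

Given $C\in\K^d$, we write $T_j=\nabla\varphi_j$ for the optimal map from $U_C$ to $\nu_j$, with $\varphi_j$ as in a), and
$$
h(x):=\sum_{j=1}^k\lambda_j\varphi_j(x)-\frac{\|x\|^2}2 .
$$
Thus $(Id+\nabla h)_\#U_C=G(U_C)$, where $G$ is the operator of \cite{ABCM}. The function $h$ controls the variations of $V$ from both sides. In the identity
\begin{equation}\label{fenchel}
\|x-y\|^2=\big(\|x\|^2-2\varphi(x)\big)+\big(\|y\|^2-2\varphi^*(y)\big)+2\big(\varphi(x)+\varphi^*(y)-x\cdot y\big)
\end{equation}
the last term is nonnegative and vanishes for $y=\nabla\varphi(x)$. Hence, for every $C'\in\K^d$,
\begin{equation}\label{lower}
V(C')-V(C)\ge-2\int h\,d(U_{C'}-U_C).
\end{equation}
If moreover $S_\#U_C=U_{C'}$, the couplings $(S,T_j)_\#U_C$ give
\begin{equation}\label{upper}
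V(C')-V(C)\le\int\Big(\|S(x)-x\|^2-2\nabla h(x)\cdot(S(x)-x)\Big)\,dU_C(x).
\end{equation}

\begin{Remark}\label{compact}{\em
For probabilities in a fixed ball, Kantorovich duality with bounded potentials shows that $\W^2$ is Lipschitz in each argument for the total variation norm. In particular $V$ is continuous on $(\K^d,d_H)$. If $x$ is a point of $C$ of largest norm, then $\frac34x+\frac14C$ is a subset of $C$ on which the norm is at least $\|x\|/2$. So a bound on the second moment of $U_C$ confines $C$ to a fixed ball. By Blaschke's selection theorem, the sets $\{C\in\K^d: V(C)\le a,\ |C|\ge\delta\}$ with $\delta>0$ are compact.}
\end{Remark}

The torsion function of $C\in\K^d$ is the continuous function $u$ on $\R^d$ that satisfies $-\Delta u=1$ in the interior of $C$ and vanishes elsewhere. It is positive in the interior of $C$. The next result was proved in \cite{ML} for $d=2$; see \cite{Ken} for general $d$.

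\begin{Theorem}\label{torsion}
For every $C\in\K^d$, the function $\sqrt u$ is concave on $C$.
\end{Theorem}

\section{A Brunn--Minkowski inequality for convex barycenters.}

We fix $C\in\K^d$, with torsion function $u$, and define for $t>0$
$$
C^t:=\big\{y\in\R^d:\ \|y-x\|^2\le4t\,u(x)\ \mbox{ for some }x\in C\big\}.
$$
We first compute the derivative of $U_{C^t}$ at $t=0$. No smoothness of $\partial C$ is assumed.

\begin{Proposition}\label{growth}
The set $C^t$ is a convex body containing $C$, and the distribution $\Delta u$ is a finite signed measure on $\R^d$. As $t\to0$, the measures $(U_{C^t}-U_C)/t$ have bounded total variation and bounded supports, and they converge weakly to $\Delta u/|C|$.
\end{Proposition}

\noindent\textbf{Proof.} By Theorem \ref{torsion}, the set $\{(x,y):x\in C,\ \|y-x\|\le2\sqrt{tu(x)}\}$ is compact and convex. Its projection $C^t$ is therefore a convex body, and it contains $C$.

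Comparison with the torsion function of a supporting slab gives $u(x)\le\operatorname{diam}(C)\operatorname{dist}(x,\partial C)$. By the interior gradient estimate, $u$ is then Lipschitz on $\R^d$, say with constant $L$. The function $u+\|x\|^2/2d$ is subharmonic on $\R^d$: this is clear off $\partial C$, and at points of $\partial C$ the mean value inequality holds because $u$ attains its minimum there. It follows that $\Delta u=\sigma-1_C$ for a nonnegative measure $\sigma$ on $\partial C$. Its mass is $|C|$, since $u$ has compact support. Testing against a cutoff function and using $\|\nabla u\|\le L$, we see that balls of small radius $r$ have $\sigma$-measure $O(r^{d-1})$. Thus $\sigma=a\,\Hd|_{\partial C}$ with $a\ge0$ bounded.

We next relate $a$ to the slope of $u$ by a blow-up, as in \cite{AltCaf}. For $\Hd$-almost every $z\in\partial C$, the body has a unique outer unit normal $n$ at $z$, and the measures $t^{1-d}\sigma(z+t\,\cdot)$ converge vaguely to $a(z)\Hd|_{n^\perp}$ (see Theorem 2.83 in \cite{AFP}). Fix such a $z$ and put $u_t(\xi)=u(z+t\xi)/t$. These functions are $L$-Lipschitz and vanish on $\{\xi\cdot n\ge0\}$. If $u_0$ is a limit point as $t\to0$, then $u_0(\xi)-a(z)(-\xi\cdot n)_+$ is harmonic on $\R^d$ and vanishes on a half-space. Consequently,
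\begin{equation}\label{blowup}
u_t(\xi)\to a(z)\,(-\xi\cdot n)_+\quad\mbox{locally uniformly.}
\end{equation}

We may assume that $r_0B\subset C$ for some $r_0>0$, so that $z\cdot n\ge r_0$. Let $\tau_t(z)$ be the largest $\tau\ge0$ such that $(1+t\tau)z\in C^t$. This inclusion means that
\begin{equation}\label{member}
\|\tau z-\xi\|^2\le4u_t(\xi)\quad\mbox{for some $\xi$ with }z+t\xi\in C.
\end{equation}
For such a $\xi$ we have $b:=-\xi\cdot n\ge0$ and $u_t(\xi)\le Lb$, hence
$$
\tau\,z\cdot n+b\le\|\tau z-\xi\|\le2\sqrt{Lb}.
$$
This gives $\tau\le L/r_0$, $b\le4L$ and $\|\tau z-\xi\|\le4L$. So $\tau_t$ is uniformly bounded and $\xi$ stays bounded, and (\ref{blowup}) yields
$$
\limsup_{t\to0}\,\tau_t(z)\,z\cdot n\le\sup_{b\ge0}\big(2\sqrt{a(z)b}-b\big)=a(z).
$$
Conversely, if $0\le\tau\,z\cdot n<a(z)$, take $\xi=\tau z-(a(z)+\tau\,z\cdot n)n$. Then $u_t(\xi)\to a(z)^2>0$, while $\|\tau z-\xi\|^2<4a(z)^2$, so (\ref{member}) holds for small $t$. We conclude that $\tau_t(z)\,z\cdot n\to a(z)$.

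For continuous $F$, dominated convergence now gives
$$
\frac1t\int_{C^t\setminus C}F=\int_{\partial C}\frac{z\cdot n}t\int_1^{1+t\tau_t(z)}F(rz)\,r^{d-1}\,dr\,d\Hd(z)\ \to\ \int F\,d\sigma .
$$
In particular $|C^t|=|C|(1+t+o(t))$, and the result follows.\quad$\Box$

\medskip
Let us define $v_0>0$ by $v_0^{1/d}=\sum_j\lambda_j\|f_j\|_\infty^{-1/d}$. It will be important that the next result only involves competitors larger than $C$.

\begin{Proposition}\label{outer}
Assume that $V(C)\le V(C')$ for every convex body $C'\supset C$. Then
\begin{equation}\label{key}
\sum_{j=1}^k\lambda_j\int u\,d(\Delta\varphi_j)\ \le\ d\int u\,dx .
\end{equation}
As a consequence $|C|\ge v_0$. If $|C|=v_0$, then every $\nu_j$ is uniform on a body $c_jC+b_j$ with $c_j>0$ and $b_j\in\R^d$.
\end{Proposition}

\noindent\textbf{Proof.} Let $\varphi_j^t$ and $h^t$ be the functions associated with $C^t$, normalized by $\varphi_j^t(0)=0$. The $\varphi_j^t$ are uniformly Lipschitz, so along a sequence $t\to0$ they converge locally uniformly to convex functions $\varphi_j$. The gradients converge a.e., hence $(\nabla\varphi_j)_\#U_C=\nu_j$. Since $\nabla\varphi_j$ is determined a.e. on $C$, we can use these functions to define $h$. Inequality (\ref{lower}), applied at $C^t$, gives
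$$
0\ge V(C)-V(C^t)\ge2\int h^t\,d(U_{C^t}-U_C).
$$
Dividing by $t$ and using Proposition \ref{growth} we obtain $\int h\,d(\Delta u)\le0$. Both functions are continuous, their Laplacians are measures and $u$ has compact support, so mollification shows that this integral equals $\int u\,d(\Delta h)$. This proves (\ref{key}).

Put $c_j=(|C|\,\|f_j\|_\infty)^{-1/d}$. By Theorem \ref{brenier}, $\det D^2\varphi_j\ge c_j^d$ a.e. on $C$. The singular part of $\Delta\varphi_j$ is nonnegative, so the arithmetic-geometric mean inequality gives $\Delta\varphi_j\ge d\,c_j$, as measures on the interior of $C$. Then (\ref{key}) implies $\sum_j\lambda_jc_j\le1$, that is, $|C|\ge v_0$.

Finally, assume that $|C|=v_0$. Since $u>0$ in the interior of $C$, the Hessian of each $\varphi_j$ has no singular part there and $D^2\varphi_j=c_jId$ a.e. Thus $T_j(x)=c_jx+b_j$ on $C$.\quad$\Box$

\begin{Theorem}\label{main}
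Convex barycenters of $\nu_1,\dots,\nu_k$ exist, and each of them, $C$, satisfies
\begin{equation}\label{BMgeneral}
|C|^{1/d}\ \ge\ \sum_{j=1}^k\lambda_j\|f_j\|_\infty^{-1/d}.
\end{equation}
Equality holds if and only if the $\nu_j$ are uniform on positively homothetic convex bodies. In particular, any $C_1,\dots,C_k\in\K^d$ have a barycenter, and all their barycenters satisfy (\ref{BM}). Moreover, the means and covariance matrices $m,\Sigma$ of $U_C$ and $m_j,\Sigma_j$ of $\nu_j$ satisfy
\begin{equation}\label{trace}
m=\sum_{j=1}^k\lambda_jm_j,\qquad\Tr(\Sigma)^{1/2}\le\sum_{j=1}^k\lambda_j\Tr(\Sigma_j)^{1/2}.
\end{equation}
\end{Theorem}

\noindent\textbf{Proof.} Let $0<\delta<v_0$. By Remark \ref{compact}, $V$ has a minimizer on $\{|C|\ge\delta\}$. Proposition \ref{outer} applies to this minimizer, so its volume is at least $v_0$. Thus the minimum over $\{|C|\ge\delta\}$ equals the minimum over $\{|C|\ge v_0\}$. As $\delta$ is arbitrary, the latter is the minimum over $\K^d$.

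Inequality (\ref{BMgeneral}) and the necessity of the equality condition follow from Proposition \ref{outer}. Conversely, let $\nu_j=U_{C_j}$ with positively homothetic $C_j$, and let $C=\sum_j\lambda_jC_j$. The optimal maps from $U_C$ are homotheties whose weighted average is the identity on $\R^d$. So $U_C$ is the unique barycenter among all probabilities (see \cite{AC}). Hence $C$ is the only convex barycenter, and it gives equality.

Now let $X$ have law $U_C$, where $C$ is a convex barycenter. Applying (\ref{upper}) to small translations and dilations we get $E\nabla h(X)=0$ and $E(\nabla h(X)\cdot(X-m))=0$. The first identity gives the value of $m$. The second reads $\Tr(\Sigma)=\sum_j\lambda_jE((T_j(X)-m_j)\cdot(X-m))$, and the Cauchy--Schwarz inequality completes the proof.\quad$\Box$

\begin{Remark}\label{cubes}{\em
Inequality (\ref{BMgeneral}) depends on the class of competitors, even for $k=1$. The proof of (\ref{trace}) applies to a cube that is closest to $U_B$ among cubes, and shows that its moment of inertia does not exceed that of $U_B$. Balls are the only minimizers of this moment for a given volume, so that cube has volume strictly less than $|B|$.}
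\end{Remark}

For $k=1$, Theorem \ref{main} says that passing to a best convex approximation in the sense of \cite{CMR} never increases the maximum of the density. This allows us to combine the iteration of \cite{ABCM} with a projection onto $\K^d$ while keeping its determinant bound at every step.

\begin{Corollary}
Let $D_0\in\K^d$, and let $D_{n+1}$ be any convex body whose uniform law is closest to $G(U_{D_n})$. Then the sequence is well defined, $V(D_n)$ is nonincreasing and $|D_n|\ge v_0$ for all $n\ge1$.
\end{Corollary}

\noindent\textbf{Proof.} The law $\mu=G(U_{D_n})$ has compact support, and it has a density by Theorem 3.1 in \cite{ABCM}. Theorem \ref{brenier} and Minkowski's determinant inequality bound this density by $1/v_0$. So Theorem \ref{main} with $k=1$ provides $D_{n+1}$ and the bound on its volume. Let $S$ be $Id+\nabla h$ followed by the optimal map from $\mu$ to $U_{D_{n+1}}$. Then the right-hand side of (\ref{upper}) equals $\W^2(U_{D_{n+1}},\mu)-\W^2(U_{D_n},\mu)\le0$.\quad$\Box$

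\section{Barycenters of planar bodies close to a disc.}

In this section $d=2$ and we identify the plane with $\mathbb C$. For a $C^\infty$ function $g$ on the circle and small $s>0$, the set
$$
K_s(g):=\{re^{i\theta}:\ 0\le r\le1+s\,g(\theta)\}
$$
is a smooth convex body with positive curvature. We fix such functions $g_1,\dots,g_k$. A bar will denote the weighted average over $j$, as in $\bar g=\sum_j\lambda_jg_j$. We write
$$
g_j(\theta)-\bar g(\theta)=\operatorname{Re}\sum_{m\ge0}c_{jm}e^{im\theta},\qquad
q(z):=\sum_{j=1}^k\lambda_j\Big|\sum_{m\ge2}(m-1)c_{jm}z^{m-2}\Big|^2,
$$
with $c_{j0}$ real. There is a unique pair formed by a constant $c$ and a function $\chi\in C^\infty(B)$ such that
\begin{equation}\label{chi}
\Delta\chi=q-c\ \mbox{ in }B,\qquad\chi=0\ \mbox{ on }\partial B,\qquad\int_B\chi=0 .
\end{equation}
The shape of the barycenters is governed by the normal derivative $\kappa(\theta):=\partial_r\chi(e^{i\theta})$, whose mean value is
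\begin{equation}\label{meankappa}
\frac1{2\pi}\int_0^{2\pi}\kappa\,d\theta=\sum_{m\ge3}\frac{(m-1)(m-2)}{2m}\,\gamma_m,\qquad\gamma_m:=\sum_{j=1}^k\lambda_j|c_{jm}|^2 .
\end{equation}
Indeed, Green's formula gives $\int\kappa\,d\theta=\int_B(q-c)$ and $\int_B(1-r^2)(q-c)=0$. The average of $q$ over the circle of radius $r$ is $\sum_{m\ge2}(m-1)^2\gamma_mr^{2m-4}$. The averages of $r^{2m-4}$ over $B$ with weights $1$ and $1-r^2$ are $1/(m-1)$ and $2/(m(m-1))$, and (\ref{meankappa}) follows.

We need two preliminary results. The first is a second order optimality condition: extreme points cannot cluster at a place where $\nabla h$ points outwards.

\begin{Proposition}\label{four}
Let $C$ be a convex barycenter with $\frac12B\subset C\subset2B$. Let $z\in\partial C$, $e=z/\|z\|$ and $0<\ell\le1/20$. If $C$ has four extreme points at distance less than $\ell$ from $z$, then, for an absolute constant $A_0$ and every $\beta\in\R$,
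$$
\beta\ \le\ A_0\Big(\ell+\operatorname*{ess\,sup}_{C\cap(z+7\ell B)}\|\nabla h-\beta e\|\Big).
$$
\end{Proposition}

\noindent\textbf{Proof.} In this proof $\lesssim$ hides absolute constants. Take orthonormal coordinates $(x,y)$ in which $z=(0,0)$ and $e=(0,1)$. Over $|x|\le\frac12$, the lower boundary of $C$ lies in $\{y\le-\frac12\}$. The upper boundary is the graph of a concave function $\Gamma\ge-2$ with $\Gamma(0)=0$, so that $|\Gamma(x)|\le4|x|$. The four extreme points lie on this graph, and their abscissae $p_1<\dots<p_4$ belong to the support of the measure $-\Gamma''$.

We first construct a Lipschitz function $v\ne0$, with compact support in $(-\ell,\ell)$, such that $\Gamma+tv$ is concave for small $|t|$ and
\begin{equation}\label{bump}
\int v=0,\qquad\|v\|_1\|v'\|_1\le13\,\|v\|_2^2 .
\end{equation}
For small $\delta>0$, let $\pi_i$ be the normalized restriction of $-\Gamma''$ to $(p_i-\delta,p_i+\delta)$, and let $x_i$ be its mean. For $i=2,3$ the measure
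$$
\frac{\pi_{i-1}-\pi_i}{x_i-x_{i-1}}+\frac{\pi_{i+1}-\pi_i}{x_{i+1}-x_i}
$$
has zero mass and zero first moment. Hence it is the second derivative of a compactly supported function $v_i$. As $\delta\to0$, $v_i$ converges in $W^{1,1}$ to the tent function on $[p_{i-1},p_{i+1}]$ with value $1$ at $p_i$. We set $v=v_2/\int v_2-v_3/\int v_3$. Then $\int v=0$, and $|v''|$ is bounded by a multiple of $-\Gamma''$, which gives the concavity. The limit $\tilde v$ of $v$ is piecewise linear, with values $0,a,-b,0$ at $p_1,\dots,p_4$, where $a=2/(p_3-p_1)$ and $b=2/(p_4-p_2)$. We have $\|\tilde v\|_1\le2$, $\|\tilde v'\|_1=2(a+b)$ and
$$
\|\tilde v\|_2^2\ge\tfrac16\big(a^2(p_3-p_1)+b^2(p_4-p_2)\big)=\tfrac13(a+b).
$$
Thus (\ref{bump}) holds once $\delta$ is small enough.

Let $\Psi$ be the compactly supported primitive of $v$. Let $\eta$ be smooth, equal to $0$ on $(-\infty,-6\ell]$ and to $1$ on $[-5\ell,\infty)$, with $|\eta^{(i)}|\lesssim\ell^{-i}$ for $i\le2$. The vector field
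$$
\xi(x,y)=\big(-\Psi(x)\eta'(y),\ v(x)\eta(y)\big)
$$
is Lipschitz and divergence free, so its flow $S_t$ preserves area. The field vanishes outside $[-\ell,\ell]\times[-6\ell,\infty)$ and equals $(0,v(x))$ for $y\ge-5\ell$. For small $|t|$, the set $S_t(C)$ is therefore obtained from $C$ by replacing $\Gamma$ with $\Gamma+tv$, and it is convex. The functions $(S_t+S_{-t}-2Id)/t^2$ are uniformly bounded and converge a.e. to $(D\xi)\xi$. Adding the inequalities (\ref{upper}) for $S_t$ and $S_{-t}$, dividing by $t^2$ and letting $t\to0$, we get
\begin{equation}\label{second}
\int_C\nabla h\cdot(D\xi)\xi\ \le\ \int_C\|\xi\|^2 .
\end{equation}
Here
$$
(D\xi)\xi=\big(\Psi v\,(\eta'^2-\eta\eta''),\ (v^2-\Psi v')\,\eta\eta'\big),
$$
which is supported in $[-\ell,\ell]\times[-6\ell,-5\ell]\subset C\cap(z+7\ell B)$. Since $\int\Psi v=0$, $\int\Psi v'=-\|v\|_2^2$ and $\int\eta\eta'=\frac12$, its integral is $\|v\|_2^2\,e$. From $\|\Psi\|_\infty\le\|v\|_1\le\sqrt{2\ell}\,\|v\|_2$ and (\ref{bump}) we also obtain
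$$
\int_C\|(D\xi)\xi\|\lesssim\|v\|_2^2,\qquad\int_C\|\xi\|^2\lesssim\ell\,\|v\|_2^2 .
$$
It only remains to write $\nabla h=\beta e+(\nabla h-\beta e)$ in (\ref{second}).\quad$\Box$

\medskip
The second result provides a smooth body $D$ that is, to high order, a critical point of $V$. From now on
\begin{equation}\label{data}
\eps:=s^2,\qquad\nu_j=U_{C_j},\qquad C_j\in\K^2,\qquad d_H\big(C_j,K_s(g_j)\big)\le\eps^5 .
\end{equation}
The constants in $\lesssim$ and $O(\cdot)$, and the meaning of ``small $s$'', depend only on bounds for the norms $\max_j\|g_j\|_{C^p}$, $p\ge0$. In particular they do not depend on $k$ or on the weights.

\begin{Proposition}\label{approx}
For small $s$ there are a convex body $D=\{re^{i\theta}:0\le r\le\rho(\theta)\}$ and smooth convex functions $\phi_j$ on $\R^2$ with the following properties. Here $h_0:=\sum_j\lambda_j\phi_j-\|x\|^2/2$, and $\chi$ is extended to $\R^2$ with $\|\chi\|_{C^2}\lesssim1$.

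\smallskip\noindent
a) $\|\rho-1\|_{C^2}+\big\|\phi_j-\|x\|^2/2\big\|_{C^2(\R^2)}\lesssim s$ and $\|h_0-\eps\chi\|_{C^1(\R^2)}\lesssim s^3$.

\smallskip\noindent
b) $\sup_{\partial D}|h_0|+\big|\int_Dh_0\big|\lesssim\eps^5$.

\smallskip\noindent
c) $d_H(\nabla\phi_j(D),C_j)+\|(\nabla\phi_j)_\#U_D-\nu_j\|_{TV}\lesssim\eps^5$.
\end{Proposition}

\noindent\textbf{Proof.} We construct $\rho$, $\phi_j$ and constants $a_j$ as polynomials in $s$, equal to $1$, $\|x\|^2/2$ and $1$ at $s=0$. We parametrize $D$ by $B$ through $\Theta(re^{i\theta})=r\big(1+\zeta(r)(\rho(\theta)-1)\big)e^{i\theta}$, where $\zeta$ is a fixed smooth function equal to $0$ near $0$ and to $1$ near $1$. With $y_j=\nabla\phi_j(\rho(\theta)e^{i\theta})$, we consider the errors
\begin{equation}\label{errors}
(\det D^2\phi_j)\circ\Theta-a_j,\qquad\|y_j\|-1-s\,g_j(\arg y_j),\qquad h_0(\rho(\theta)e^{i\theta}),\qquad\int_Dh_0 .
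\end{equation}
They are smooth in $s$ and in the point of $B$ or $\partial B$, and they vanish for $s=0$. Suppose that they are $O(s^n)$ for some $n\ge1$. If we add $s^n\dot\rho$, $s^n\psi_j$ and $s^n\alpha_j$ to $\rho$, $\phi_j$ and $a_j$, their coefficients of $s^n$ change by
$$
\Delta\psi_j-\alpha_j\ \mbox{ on }B,\qquad\partial_r\psi_j+\dot\rho\ \mbox{ on }\partial B,\qquad\bar\psi\ \mbox{ on }\partial B,\qquad\int_B\bar\psi .
$$
These four expressions can be given arbitrary smooth values $P_j,Q_j,Z,I$, as follows. We solve $\Delta\bar\psi=\bar P+\bar\alpha$ with $\bar\psi=Z$ on $\partial B$, choosing the constant $\bar\alpha$ so that $\int_B\bar\psi=I$, and we put $\dot\rho=\bar Q-\partial_r\bar\psi$. Then we let $\tilde\psi_j$ be the solution with zero mean of the Neumann problem
$$
\Delta\tilde\psi_j=P_j-\bar P+\tilde\alpha_j,\qquad\partial_r\tilde\psi_j=Q_j-\bar Q,
$$
where $\tilde\alpha_j$ is fixed by the compatibility condition. By linearity $\sum_j\lambda_j\tilde\psi_j=0$, so $\psi_j=\bar\psi+\tilde\psi_j$ and $\alpha_j=\bar\alpha+\tilde\alpha_j$ are as required. We extend $\psi_j$ to the plane by a fixed continuous linear operator from $C^\infty(B)$ into the smooth functions supported in $2B$. In this way the errors become $O(s^{n+1})$, and after nine steps they are $O(s^{10})=O(\eps^5)$. Only Schauder estimates on $B$, products, derivatives and weighted averages are involved, so the bounds have the announced uniformity.

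This proves b) and the first part of a). In particular, $D$ and $\phi_j$ are convex and $\nabla\phi_j$ is a diffeomorphism of the plane. The second error in (\ref{errors}) shows that $\nabla\phi_j(D)$ lies between two sets of the form $\{r\le1+sg_j(\theta)\pm O(\eps^5)\}$. The first shows that the density of $(\nabla\phi_j)_\#U_D$ is constant on $\nabla\phi_j(D)$ up to $O(\eps^5)$. Together with (\ref{data}), this gives c).

It remains to identify the first two steps. For $n=1$ we need $Q_j=g_j$ and $P_j=Z=I=0$. Then $\bar\psi=0$ on $\R^2$ and, up to a constant,
$$
\psi_j=\tfrac12c_{j0}r^2+\operatorname{Re}F_j\ \mbox{ on }B,\qquad F_j(z)=\sum_{m\ge1}c_{jm}z^m/m .
$$
After this step $h_0=0$, and the first error is $s(\Delta\psi_j-\alpha_j)\circ\Theta+s^2(\det D^2\psi_j)\circ\Theta$. The first term is $O(s^3)$, because $\Delta\psi_j-\alpha_j$ and its gradient vanish on $B$. So for $n=2$ we need $P_j=-\det D^2\psi_j=|F_j''|^2-c_{j0}^2$ and $Z=I=0$. The corresponding $\bar\psi$ solves (\ref{chi}), which proves the second part of a).\quad$\Box$

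\medskip
Despite this construction, the barycenters are not smooth.

\begin{Theorem}\label{polygon}
Let $J$ be a closed arc of positive length, possibly the whole circle, on which $\kappa\ge\kappa_0>0$. There are $s_0,A>0$ such that, for $0<s<s_0$ and $C_1,\dots,C_k$ as in (\ref{data}), every barycenter $C$ contains the origin in its interior, and the part of $\partial C$ with argument in $J$ is a polygonal line. Its number of vertices, $n$, satisfies
$$
A^{-1}s^{-2}\ \le\ n\ \le\ A\,s^{-2}.
$$
The constants depend only on $\kappa_0$, on the length of $J$ and on bounds for $\max_j\|g_j\|_{C^p}$, $p\ge0$.
\end{Theorem}

\noindent\textbf{Proof.} Since $V(C)\le V(B)\lesssim s$, we have $w^2(C,B)\lesssim s$. By Theorem \ref{main}, $|C|\ge1$. The compactness in Remark \ref{compact} then shows that $d_H(C,B)\to0$ as $s\to0$, uniformly over all barycenters. So $C=\{re^{i\theta}:0\le r\le R(\theta)\}$ with $R$ uniformly close to $1$. With the notation of Proposition \ref{approx}, we set
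$$
v=R-\rho,\qquad N=\|v\|_{L^2(0,2\pi)},\qquad\E_j=\int\|T_j-\nabla\phi_j\|^2dU_C,\qquad\E=\sum_{j=1}^k\lambda_j\E_j ,
$$
and we note that $N\to0$ as $s\to0$.

\medskip\noindent
\emph{Step 1. Comparison with $D$.} We use the standard stability argument for smooth potentials (see \cite{Gigli}). Since $D^2\phi_j\le2Id$, we have $\phi_j(x)+\phi_j^*(y)-x\cdot y\ge\frac14\|y-\nabla\phi_j(x)\|^2$. Writing $\Lambda=\sum_j\lambda_j\int(\|y\|^2-2\phi_j^*)\,d\nu_j$, identity (\ref{fenchel}) gives
$$
V(C)\ge\Lambda-2\int h_0\,dU_C+\tfrac12\E .
$$
The same identity, with b), c) and Remark \ref{compact}, gives $V(D)\le\Lambda+O(\eps^5)$. By a) and b), $|h_0(re^{i\theta})|\lesssim\eps^5+\eps|r-\rho(\theta)|$. Integrating this between $\partial D$ and $\partial C$, and using b) again, we get $|\int_Ch_0|\lesssim\eps N^2+\eps^5$. As $V(C)\le V(D)$, it follows that $\E\lesssim\eps N^2+\eps^5$. Moreover, $(\nabla\phi_j)^{-1}$ is $2$-Lipschitz, so
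$$
w(C,D)\le2\,\E_j^{1/2}+2\,\W\big(\nu_j,(\nabla\phi_j)_\#U_D\big).
$$
Squaring and averaging over $j$, we conclude that
\begin{equation}\label{step1}
\E+w^2(C,D)\lesssim\eps N^2+\eps^5 .
\end{equation}

\medskip\noindent
\emph{Step 2. Convexity implies $N^{5/2}\lesssim w^2(C,D)$.} We may assume that $N>0$, and we put $\tau=\sqrt N$. The gauge $p=1/R$ has a bounded Lipschitz constant and satisfies $p''+p\ge0$. Since
\begin{equation}\label{curv}
R''=-p''/p^2+2p'^2/p^3,
\end{equation}
we have $|v'|\le M$ and $v''\le M$ for some $M\lesssim1$. The first bound gives $\|v\|_\infty\lesssim N^{2/3}$, so that $\|v\|_\infty\le\tau$ for small $s$. The second gives
$$
\frac{v(\theta+\tau)-v(\theta)}\tau-M\tau\ \le\ v'(\theta)\ \le\ \frac{v(\theta)-v(\theta-\tau)}\tau+M\tau ,
$$
and therefore $\|v'\|_2\lesssim N/\tau+\tau\lesssim\sqrt N$.

Let $\eta$ be a fixed Lipschitz function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. The function $F(re^{i\theta})=v(\theta)\,\eta\big((r-\rho(\theta))/\tau\big)$ satisfies
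$$
\|\nabla F\|_2^2\lesssim\tau\|v'\|_2^2+N^2/\tau\lesssim N^{3/2},\qquad\int_CF-\int_DF=\int v^2\,\frac{R+\rho}2\,d\theta\ge\frac{N^2}2 .
$$
The different normalizations of $U_C$ and $U_D$ contribute only $O(\tau N^2)$, because $\big||C|-|D|\big|\lesssim N$ and $|\int_DF|\lesssim\tau N$. Hence $\int F\,d(U_C-U_D)\gtrsim N^2$, and (\ref{loeper}) gives $N^2\lesssim N^{3/4}w(C,D)$, as claimed.

Combining this with (\ref{step1}) we get $N^{5/2}\lesssim\eps N^2+\eps^5$. Consequently,
\begin{equation}\label{step2}
N\lesssim\eps^2,\qquad\E\lesssim\eps^5,\qquad\|v\|_\infty\lesssim\eps^{4/3}.
\end{equation}

\medskip\noindent
\emph{Step 3. A uniform bound on the optimal maps.} As in \cite{BJR}, we use monotonicity to turn the integral bound into a pointwise one. Let $x\in C$ be a point of differentiability of $\varphi_j$ with $T_j(x)\in C_j$; almost every point of $C$ is of this kind. Define $x^*$ by $\nabla\phi_j(x^*)=T_j(x)$ and let $l=\|x-x^*\|$. Then $l\le5$ and $\|T_j(x)-\nabla\phi_j(x)\|\le2l$. By c) and (\ref{step2}), $\operatorname{dist}(x^*,C)\lesssim\eps^{4/3}$.

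Suppose that $l>10\operatorname{dist}(x^*,C)$. Then the midpoint $x_0$ of $x$ and $x^*$ is within $l/20$ of a point $x_1\in C$. The set $x_1+\frac l{40}(C-x_1)$ has area $\gtrsim l^2$ and is contained in $C\cap(x_0+\frac l5B)$. Every $y$ in this set satisfies $\|y-x\|\le l$, $\|y-x^*\|\le l$ and
$$
(y-x^*)\cdot(y-x)=\|y-x_0\|^2-l^2/4\le-l^2/5 .
$$
Since $D^2\phi_j=Id+O(s)$, it follows that $(\nabla\phi_j(y)-T_j(x))\cdot(y-x)\le-l^2/6$. On the other hand $(T_j(y)-T_j(x))\cdot(y-x)\ge0$. So $\|T_j(y)-\nabla\phi_j(y)\|\ge l/6$ a.e. on the set, and $\E_j\gtrsim l^4$.

In all cases, then, $l\lesssim\eps^{4/3}+\E_j^{1/4}$. We average over $j$ and use Jensen's inequality, (\ref{step2}) and a) to obtain
\begin{equation}\label{step3}
\nabla h=\eps\nabla\chi+O(\eps^{5/4})\quad\mbox{a.e. on }C .
\end{equation}

\medskip\noindent
\emph{Step 4. Counting the vertices.} Let $z\in\partial C$ have argument $\theta\in J$, and let $\ell\le\eps$. Since $\chi$ vanishes on $\partial B$, we have $\nabla\chi(e^{i\theta})=\kappa(\theta)e^{i\theta}$. Also $\|z-e^{i\theta}\|\lesssim s$. By (\ref{step3}),
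$$
\nabla h=\eps\kappa(\theta)e^{i\theta}+O(\eps^{5/4})\quad\mbox{a.e. on }C\cap(z+7\ell B).
$$
If there were four extreme points at distance less than $\ell$ from $z$, Proposition \ref{four} would give $\eps\kappa_0\le A_0\ell+O(\eps^{5/4})$. This is false for $\ell=\eps\min\{1,\kappa_0/(2A_0)\}$ and small $s$. The part of $\partial C$ over $J$ can be covered by $O(1/\ell)$ open discs of radius $\ell$ centered on it. So it contains at most $A/\eps$ extreme points, and it is a polygonal line.

Its $n$ vertices divide $J$ into at most $n+1$ intervals, of lengths $\alpha_i$, on each of which $p''+p=0$. There (\ref{curv}) gives $R''\ge R\ge\frac12$, and so $v''\ge\frac14$. We integrate this inequality against a fixed smooth bump rescaled to the interval, whose second derivative has $L^2$ norm of order $\alpha_i^{-3/2}$. This shows that the integral of $v^2$ over the interval is $\gtrsim\alpha_i^5$. By (\ref{step2}) and H\"older's inequality,
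$$
\eps^4\gtrsim N^2\gtrsim\sum_i\alpha_i^5\ge\frac{|J|^5}{(n+1)^4},
$$
which is the lower bound for $n$.\quad$\Box$

\medskip
By (\ref{meankappa}), an arc $J$ as in the theorem exists as soon as $\gamma_m>0$ for some $m\ge3$. This gives the following consequence.

\begin{Corollary}\label{corners}
Assume that some difference $g_i-g_j$ is not a trigonometric polynomial of degree at most two. Then there is $a>0$ such that, for all small $s$, every barycenter of $K_s(g_1),\dots,K_s(g_k)$ has at least $a\,s^{-2}$ corners.
\end{Corollary}

The excluded polynomials describe, to first order, the ellipses close to $B$. For ellipses the barycenter is an ellipse, by \cite{ABCM}.

\section{Examples.}

When $q$ is radial, $\kappa$ is the constant given by (\ref{meankappa}). If this constant is positive, Theorem \ref{polygon} describes the whole boundary.

\begin{Example}{\rm
Take $k=2$, $g_1=0$ and $g_2(\theta)=\cos m\theta$ with $m\ge3$. Then $q$ is a multiple of $r^{2m-4}$ and
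$$
\kappa\equiv\lambda_1\lambda_2\,\frac{(m-1)(m-2)}{2m}>0 .
$$
For small $s$, every barycenter of the unit disc and the oval $\{r\le1+s\cos m\theta\}$ is therefore a polygon, with a number of vertices of exact order $s^{-2}$. Both bodies have analytic boundaries with positive curvature. By (\ref{data}), the conclusion persists when they are replaced by any convex bodies within Hausdorff distance $s^{10}$. So it holds on a nonempty open subset of $\K^2\times\K^2$.}
\end{Example}

\begin{Example}{\rm
For $k\ge4$ take $\lambda_j=1/k$ and $g_j(\theta)=\cos3(\theta-2\pi j/k)$, so that the bodies $C_j=K_s(g_j)$ are rotations of a single oval. Here $\bar g=0$, $q=4r^2$, $\chi=r^4/4-r^2/3+1/12$ and $\kappa\equiv1/3$. The constants $s_0$ and $A$ of Theorem \ref{polygon} do not depend on $k$. We fix $s<s_0$ and then choose a prime $k>\max\{3,As^{-2}\}$.

The group of rotations by multiples of $2\pi/k$ leaves $V$ invariant. It therefore acts on the set of barycenters, which is nonempty by Theorem \ref{main}. Each barycenter is a polygon with fewer than $k$ vertices, so it is not invariant under the group. As $k$ is prime, its orbit has $k$ elements. Hence $C_1,\dots,C_k$ have at least $k$ different barycenters, although the barycenter of $U_{C_1},\dots,U_{C_k}$ among all probabilities is unique.}
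\end{Example}

The last example needs many bodies, and we do not know whether two convex bodies can have more than one barycenter. The structure of the boundary of barycenters in dimension $d\ge3$ is also left open.

\end{document}
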